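# Unconditional Convergence and Sample Complexity in Risk-Averse Total-Reward Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The entropic risk measure (ERM) and entropic value-at-risk (EVaR) admit stationary optimal policies under the total reward criterion. Su and coauthors proposed Q-learning algorithms for these objectives, but their convergence theorem assumes that all temporal-difference residuals stay in a prescribed interval. We show that this assumption can fail, and their iterates can diverge, in a two-state problem. We then prove that a corrected update converges almost surely under the usual sampling and step-size conditions. The result needs no boundedness assumption, allows values of $-\infty$, and extends from transient models to stochastic shortest path models. For EVaR, we give a model-free algorithm whose policy is eventually exactly optimal, at every confidence level. Finally, at a fixed confidence level, $\widetilde O(SAH^2(H+1/p_0)/\epsilon^2)$ samples suffice to learn an $\epsilon$-optimal EVaR policy, where $H$ bounds the expected termination time and $p_0$ bounds the nonzero transition probabilities from below. A lower bound matches this rate up to logarithmic factors when $p_0\le 1/H$.

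## 1 Introduction

Many sequential decision problems end at a random time and offer no reason to discount rewards. The total reward criterion (TRC) models them directly. Su's dissertation [1], whose Chapters 3 and 4 appeared as [2] and [3], develops the TRC for risk-averse Markov decision processes (MDPs). It proves that transient MDPs have stationary optimal policies for ERM and EVaR, and it proposes Q-learning algorithms to find them.

Three difficulties remain. First, the convergence theorem of [1, 3] assumes that the algorithm's own residuals are almost surely confined to an interval chosen in advance. Second, it relies on finite optimal values, although optimizing EVaR involves ERM risk levels at which values can be $-\infty$. Third, the EVaR guarantee is approximate, needs a smallest risk level $\beta_0$ that depends on the unknown model, and does not bound the number of samples.

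Our main contribution is to resolve all three, as summarized in Table 1. The convergence proof isolates the randomness in one averaging statement that does not involve the risk level, so it covers all risk levels at once. The sample bound absorbs the estimation error into a small change of the risk level, which avoids any exponential dependence on the horizon.

| | Su et al. [1–3] | This paper |
|---|---|---|
| Model | every policy terminates | non-terminating behavior has negative average reward |
| ERM optimality equation | all values finite | values may be $-\infty$ (Theorem 4.1) |
| ERM Q-learning | assumes bounded residuals | no such assumption (Theorem 6.2) |
| EVaR Q-learning | approximate, needs $\beta_0$ and residual bounds | eventually exact, needs neither (Theorem 6.4) |
| EVaR sample complexity | none | upper and lower bounds (Theorems 7.1, 7.2) |

*Table 1: Guarantees under the total reward criterion.*

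Sections 2 and 3 cover related work and definitions. Section 4 proves the optimality equations. Section 5 describes the algorithms, Section 6 proves their convergence, and Section 7 bounds the sample complexity.

## 2 Related Work

**Exponential utility with termination.** Denardo and Rothblum [4] and Patek [5] studied stationary policies and value iteration for exponential utility with stopping. The finite-valued ERM part of Theorem 4.1 is close to their results and to [2]. What we need in addition is a treatment of infinite values, continuity in the risk level, and an exact characterization for EVaR. The reduction of EVaR to a grid of ERM problems is due to Hau et al. [6].

**Q-learning.** Averaging in exponential coordinates goes back to Borkar [7], for average costs. Thoppe et al. [8] prove convergence for a discounted recursion, and Naskar et al. [9] give a finite-time analysis. Our update is the undiscounted form of the one-timescale update in [8], so we claim only its analysis. The proof in [8] uses an invariant box that ceases to exist without discounting. For risk-neutral shortest paths, Tsitsiklis [10] proved convergence assuming bounded iterates, and Yu and Bertsekas [11] removed that assumption. Theorem 6.2 is a risk-averse counterpart of the latter result. Our use of an averaged noise process follows [10].

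**Sample complexity.** The tight bounds for finite-horizon ERM [12] and the near-tight bounds for discounted recursive ERM [13] are exponential in the product of the risk level and the horizon. The minimum transition probability is a known complexity parameter for Kullback–Leibler (KL) robust MDPs [14]. Those models have a KL budget for each state-action pair, whereas EVaR has one budget for the whole trajectory. We use the leave-one-out technique of Agarwal et al. [15], in the state-action form of Li et al. [16]. We know of no earlier finite-sample bound for EVaR under the TRC.

## 3 Preliminaries

**Risk measures.** For $\beta\in(0,\infty)$ and $\alpha\in(0,1)$, put $L:=\log(1/\alpha)$ and

$$
\operatorname{ERM}_\beta[Y]:=-\beta^{-1}\log\mathbb E\,e^{-\beta Y},\qquad
\operatorname{EVaR}_\alpha[Y]:=\sup_{\beta>0}\ \operatorname{ERM}_\beta[Y]-L/\beta .
$$

We set $\operatorname{ERM}_0=\mathbb E$ and $\operatorname{ERM}_\infty=\operatorname{ess\,inf}$. Superscripts indicate the distribution. ERM is monotone in $Y$, commutes with adding constants, and is non-increasing in $\beta$. For a finitely supported $p$ and any $s$ in its support,

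$$
\operatorname{ERM}^p_\infty[Y]\le \operatorname{ERM}^p_\beta[Y]\le Y(s)+\beta^{-1}\log(1/p(s)). \tag{1}
$$

Hence $\operatorname{ERM}^p_\beta[Y]$ is jointly continuous in $\beta\in(0,\infty]$ and the values $Y(s)\in[-\infty,\infty)$. Hölder's inequality gives

$$
\operatorname{ERM}_\beta[X+Y]\ge \operatorname{ERM}_{\beta_1}[X]+\operatorname{ERM}_{\beta_2}[Y]
\quad\text{if } \beta^{-1}\ge\beta_1^{-1}+\beta_2^{-1}. \tag{2}
$$

**Markov decision processes.** The MDP has a set $\mathcal S$ of $S$ states, an additional zero-reward absorbing sink $\bot$, and a set $\mathcal A$ of $A$ actions. A pair $x\in\mathcal X:=\mathcal S\times\mathcal A$ leads to $s'$ with probability $p_x(s')$ and reward $r_x(s')\in\mathbb R$. The initial distribution $\mu$ on $\mathcal S$ is arbitrary. Let $R_t$ be the sum of the first $t$ rewards and $\tau$ the hitting time of $\bot$.

We write $\pi$ for history-dependent randomized policies and $d$ for stationary deterministic ones. The objectives are

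$$
g_t(\pi,\beta):=\operatorname{ERM}^{\pi,\mu}_\beta[R_t],\qquad
J_\alpha(\pi):=\liminf_{t\to\infty}\operatorname{EVaR}^{\pi,\mu}_\alpha[R_t],\qquad
J^\star_\alpha:=\sup_\pi J_\alpha(\pi).
$$

Throughout, we impose a stochastic shortest path condition in the style of [17], without requiring a terminating policy to exist.

**Assumption 3.1.** Under every $d$, every recurrent class contained in $\mathcal S$ has strictly negative average reward.

The transient MDPs of [1–3] have no such classes, so they satisfy the assumption.

**Bellman operators.** Let $\mathcal Q:=[-\infty,\infty)^{\mathcal X}$, with componentwise order and convergence. For $q\in\mathcal Q$, put $Vq(s):=\max_a q(s,a)$ and $Vq(\bot):=0$. A policy $d$ is *greedy* for $q$ if it attains these maxima. For $\beta\in[0,\infty]$, define

$$
(B_\beta q)(x):=\operatorname{ERM}^{p_x}_\beta[r_x+Vq].
$$

This operator is monotone and continuous, and $B_\beta(q+c)\le B_\beta q+c$ for constants $c\ge0$. Backward induction [6] gives

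$$
g_t^\star(\beta):=\sup_\pi g_t(\pi,\beta)=\operatorname{ERM}^\mu_\beta[VB_\beta^t0]. \tag{3}
$$

## 4 Solving the ERM and EVaR Total Reward Criterion

The next theorem extends the stationarity results of [1, 2]. It needs neither transience, finite values, nor full support of $\mu$.

**Theorem 4.1.** *For each $\beta\in(0,\infty)$ there is $q^\star_\beta\in\mathcal Q$ with the following properties, where $g^\star(\beta):=\operatorname{ERM}^\mu_\beta[Vq^\star_\beta]$.*

*(a) $B_\beta^tq\to q^\star_\beta$ for every $q\in\mathbb R^{\mathcal X}$. Moreover, $q^\star_\beta$ is a fixed point of $B_\beta$ and dominates every $q\in\mathcal Q$ with $q\le B_\beta q$.*

*(b) The map $\beta\mapsto q^\star_\beta$ is non-increasing and continuous. Its limit $q^\star_\infty$ is a fixed point of $B_\infty$.*

*(c) Every $d$ greedy for $q^\star_\beta$ satisfies $\lim_t g_t(d,\beta)=\lim_t g^\star_t(\beta)=g^\star(\beta)$.*

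*(d) $J^\star_\alpha=\max_{\beta\in(0,\infty]}\,g^\star(\beta)-L/\beta$. For any maximizer $\beta$, every policy greedy for $q^\star_\beta$ attains $J^\star_\alpha$.*

The proof uses a vector that all the operators strictly decrease. Its gap to a fixed point certifies that the greedy policy's exponential transition matrix has spectral radius below one.

**Lemma 4.2.** *There are $\bar q\in\mathbb R^{\mathcal X}$ and $\kappa>0$ such that $B_\beta\bar q\le B_0\bar q\le\bar q-\kappa$ for all $\beta$.*

*Proof.* Choose $\kappa>0$ so that all the average rewards in Assumption 3.1 are below $-\kappa$. Add $\kappa$ to every reward earned from $\mathcal S$, and then add a quit action that moves to $\bot$ with reward zero. Among the stationary deterministic policies that terminate almost surely from every state, choose $d$ whose expected total reward $h$ maximizes $\sum_s h(s)$. Set $\bar q(x):=\mathbb E^{p_x}[r_x+h]+\kappa$ for $x\in\mathcal X$.

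Suppose that $\bar q(s,a)>h(s)$, and obtain $d'$ from $d$ by using $a$ at $s$. The modified reward vector and transition matrix of $d'$ satisfy $r^{d'}+P^{d'}h\ge h$, strictly at $s$. A recurrent class of $d'$ in $\mathcal S$ would never quit, and averaging this inequality over the class would contradict the choice of $\kappa$. So $d'$ terminates. Iterating the inequality shows that $d'$ improves on $d$, a contradiction. Thus $V\bar q\le h$, which gives $B_0\bar q\le\bar q-\kappa$. ∎

*Proof of Theorem 4.1.* (a) For $c\ge0$, the sequence $B_\beta^t(\bar q+c)$ decreases to a fixed point $q^c\le\bar q+c-\kappa$. Let $d$ be greedy for $q^c$, and let $\mathcal F:=\{x:q^c(x)>-\infty\}$. If $x\in\mathcal F$ and $p_x(s')>0$, then $s'=\bot$ or $(s',d(s'))\in\mathcal F$. For a function $f$ on $\mathcal F$, write $f^d(s):=f(s,d(s))$ and $f^d(\bot):=0$. Define a nonnegative matrix and vector on $\mathcal F$ by

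$$
(Mf)(x):=\mathbb E^{p_x}[e^{-\beta r_x}f^d],\qquad b(x):=p_x(\bot)e^{-\beta r_x(\bot)}.
$$

For every $q$ that is finite on $\mathcal F$,

$$
e^{-\beta B_\beta q}\le Me^{-\beta q}+b\quad\text{on }\mathcal F, \tag{4}
$$

with equality for $q=q^c$. Put $u:=e^{-\beta q^c}$ and $\phi:=e^{-\beta(\bar q+c)}$. Then $Mu+b=u$ and $M\phi+b>\phi$, so

$$
y:=u-\phi>0\quad\text{satisfies}\quad My<y. \tag{5}
$$

Therefore $M$ has spectral radius $\rho(M)<1$, and $u=(I-M)^{-1}b$.

Iterating (4) gives $\liminf_t B_\beta^tq\ge q^c$ for every real $q$; off $\mathcal F$ this is trivial. Taking $q=\bar q+c'$ shows that all the $q^c$ coincide. Call their common value $q^\star_\beta$. Every $q\in\mathcal Q$ lies below some $\bar q+c$, so $\limsup_tB_\beta^tq\le q^\star_\beta$. This proves both convergence and domination.

(b) The function $q^\star_\beta=\inf_tB^t_\beta\bar q$ is non-increasing and upper semicontinuous in $\beta$. Keep $d$ and $\mathcal F$ fixed, and form $M',b'$ at a nearby level $\beta'$. Then $\rho(M')<1$, and (4) gives $e^{-\beta'q^\star_{\beta'}}\le(I-M')^{-1}b'$ on $\mathcal F$. The right side tends to $u$ as $\beta'\to\beta$, which proves lower semicontinuity. The equation at $\beta=\infty$ follows from joint continuity of ERM.

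(c) By (3) and (a), $g_t^\star(\beta)\to g^\star(\beta)$. This suffices if the limit is $-\infty$. Otherwise $(s,d(s))\in\mathcal F$ whenever $\mu(s)>0$. Then $\mathbb E^{d,s}e^{-\beta R_t}$ is the corresponding entry of $M^t\mathbf 1+\sum_{j<t}M^jb$, which tends to $u$.

(d) By Lemma 4.2, $g^\star_t$ and $g^\star$ are bounded above uniformly in $t$ and $\beta$. Together with (b), this shows that the maximum is attained. Call it $J$.

Choose $\beta_t$ maximizing $g^\star_t(\beta)-L/\beta$ to within $1/t$, and take any subsequence with $\beta_t\to\beta\in[0,\infty]$. If $\beta=0$, the values tend to $-\infty$. Otherwise, by monotonicity, their upper limit is at most $g^\star(\beta')-L/\beta$ for every $\beta'<\beta$, and hence at most $J$. Thus $J^\star_\alpha\le J$, and we may assume $J>-\infty$.

If the maximizer is finite, (c) shows that greedy policies attain $J$. If it is $\infty$, let $d$ be greedy for $q^\star_\infty$ and put $v:=Vq^\star_\infty$. Every possible transition of $d$ satisfies $r_x(s')+v(s')\ge v(s)$. A recurrent class in $\mathcal S$ on which $v$ is finite would therefore have nonnegative average reward. Hence

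$$
d\text{ terminates almost surely from every state where }v>-\infty. \tag{6}
$$

Since $R_t\ge g^\star(\infty)-v(s_t)$, bounded convergence gives $\liminf_tg_t(d,\beta')\ge g^\star(\infty)=J$ for each finite $\beta'$. So $J_\alpha(d)\ge J-L/\beta'$, and we let $\beta'\to\infty$. ∎

Strict negativity in Assumption 3.1 is needed for (a): if the only transition is a zero-reward self-loop, every constant is a fixed point.

## 5 Q-learning Algorithms

The learner receives samples $(x_i,s_i')$, their rewards, and step sizes $\eta_i$. The temporal-difference residual is

$$
z_i:=r_{x_i}(s'_i)+Vq_i(s'_i)-q_i(x_i).
$$

### 5.1 ERM Q-learning

The algorithm of [1, 3] starts from $q_0=0$ and takes the gradient step

$$
q_{i+1}(x_i)=q_i(x_i)-\eta_i\,(e^{-\beta z_i}-1). \tag{7}
$$

It reports $-\infty$ if $z_i$ leaves a given interval, and its convergence theorem assumes that this almost surely never happens. That assumption cannot simply be dropped.

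**Proposition 5.1.** *There is a transient MDP with two states and finite ERM values such that the following holds for every $\eta\in(0,1]$. With alternating sampling and $\eta_i=\eta(i+1)^{-2/3}$, the iterates and residuals of (7) are unbounded with positive probability.*

*Proof.* There is one action, and the next state is uniform on $\{1,2,\bot\}$. The reward is $0$ on moving to $\bot$ and $-1$ otherwise. Take $\beta=1/4$. The values are finite because $\frac23e^{1/4}<1$.

Since $1-e^{-\beta z}\le\beta z$, the iterates stay nonpositive. Call a transition from the state with the larger entry to the other state a *crossing*. Every other transition has $z_i\ge-1$ and changes an entry by at most $1$. Call time $i$ *$D$-bad* if $|q_i(1)-q_i(2)|\ge D$ and $i\le D^4$.

Let $D$ be a large multiple of $4$. With positive probability, state 1 always loops and state 2 always exits during the first $D^4$ samples. The gap between the entries is then of order $D^{4/3}$, so time $D^4$ is $D$-bad.

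After a $D$-bad time, a crossing occurs within $D/2$ steps with conditional probability at least $1-(2/3)^{D/4}$. At the first crossing, say at time $j$, the gap is some $G\ge D/2$, and $j+1\le48G^4$. For large $D$, the new gap is

$$
\eta_j(e^{\beta(1+G)}-1)-G\ \ge\ 4G\ \ge\ 2D,
$$

so time $j+1$ is $2D$-bad. The failure probabilities for $D,2D,4D,\dots$ sum to less than one when $D$ is large. So with positive probability the gaps $G$ and the residuals $-1-G$ are unbounded. ∎

We replace the gradient step by an exact entropic average.

> **Algorithm 1: ERM Q-learning.** Start from any real table. At sample $i$, change only the entry $x_i$:
> $$q_{i+1}(x_i)=q_i(x_i)-\beta^{-1}\log\!\big(1+\eta_i(e^{-\beta z_i}-1)\big). \tag{8}$$

Up to a rescaling of the step size, (7) is the linearization of (8). The new entry in (8) is the ERM of a lottery that pays $r_{x_i}(s_i')+Vq_i(s_i')$ with probability $\eta_i$ and $q_i(x_i)$ otherwise. It is therefore non-decreasing in $q_i$ and non-increasing in $\beta$. At $\beta=0$, it is ordinary Q-learning.

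### 5.2 EVaR Q-learning

Write $\eta_i(x):=\eta_i\mathbf 1\{x_i=x\}$ and $w_{m,i}(x):=\prod_{j=m}^{i-1}(1-\eta_j(x))$. Divide time into *epochs* $k=0,1,\dots$. If an epoch starts at time $m$, the next starts at the first $i$ with $\max_xw_{m,i}(x)\le1/2$. Let $k(i)$ be the epoch of time $i$. Epoch $k$ uses the risk levels

$$
\mathcal B_k:=\{j2^{-l}:1\le j\le4^l\},\qquad l=\lfloor\log_4(k+1)\rfloor .
$$

These grids are nested, their union is dense in $(0,\infty)$, and $\max\mathcal B_k\le\sqrt{k+1}$.

> **Algorithm 2: EVaR Q-learning.**
> 1. Start with the zero table at level $1$.
> 2. Update the table $q_i^\beta$ of every $\beta\in\mathcal B_{k(i)}$ by (8), using the same sample.
> 3. When the grid grows, give each new level a copy of the table of the nearest old level, breaking ties downward.
> 4. At any time, given $\alpha$ and $\mu$, report
> $$J_i:=\max_{\beta\in\mathcal B_{k(i)}}\operatorname{ERM}^\mu_\beta[Vq_i^\beta]-L/\beta$$
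> and a policy $d_i$ greedy for the table of a maximizer $\beta_i$.

## 6 Convergence Analysis

We use the standard conditions on samples and step sizes.

**Assumption 6.1.** Given the past and $(x_i,\eta_i)$, the state $s_i'$ has distribution $p_{x_i}$. Almost surely, $\eta_i\in[0,1]$, $\sum_i\eta_i(x)=\infty$, and $\sum_i\eta_i(x)^2<\infty$ for every $x$.

**Theorem 6.2.** *Under Assumption 6.1, there is an event of probability one on which Algorithm 1 satisfies $q_i\to q^\star_\beta$ for every $\beta\in(0,\infty)$, every starting time, and every real initial table. In particular, an entry tends to $-\infty$ exactly when its optimal value is $-\infty$.*

The following lemma contains the only probabilistic step.

**Lemma 6.3.** *Almost surely, $\lim_{i}w_{m,i}(x)=0$ for all $m,x$, and there are numbers $\xi_m\to0$ with the following property. Let $x\in\mathcal X$, let $c:\mathcal S\cup\{\bot\}\to\mathbb R$, and suppose that real numbers $f_j$ satisfy*

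$$
f_{j+1}\le(1-\eta_j(x))f_j+\eta_j(x)\,c(s_j'),\qquad m\le j<i.
$$

*Then, with $w=w_{m,i}(x)$,*

$$
f_i\le wf_m+(1-w)\,\mathbb E^{p_x}[c]+\xi_m\|c\|_\infty. \tag{9}
$$

*Proof.* The first claim follows from $\sum_i\eta_i(x)=\infty$. Define vectors $\omega_0^x=0$ and

$$
\omega^x_{i+1}=(1-\eta_i(x))\,\omega^x_i+\eta_i(x)(\mathbf 1_{s_i'}-p_x).
$$

Given the past and $(x_i,\eta_i)$, the expectation of $\omega^x_{i+1}(s)^2$ is at most $(1-\eta_i(x))\,\omega^x_i(s)^2+\eta_i(x)^2$. By Fact A.1, $\omega^x_i(s)^2$ converges and $\sum_i\eta_i(x)\omega^x_i(s)^2<\infty$. So the limit is zero.

Put $\xi_m:=2\sup_{j\ge m}\max_x\|\omega^x_j\|_1$. The numbers $D_j:=f_j-\mathbb E^{p_x}[c]-\langle\omega^x_j,c\rangle$ satisfy $D_{j+1}\le(1-\eta_j(x))D_j$. Hence $D_i\le wD_m$, which implies (9). ∎

We work from now on within this event, intersected with the almost sure event that every sampled transition has positive probability.

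*Proof of Theorem 6.2.* With $u_i:=e^{-\beta q_i}$, update (8) reads

$$
u_{i+1}(x)=(1-\eta_i(x))\,u_i(x)+\eta_i(x)\,e^{-\beta(r_x+Vq_i)(s_i')}. \tag{10}
$$

*Step 1: the iterates are bounded above.* This step also covers $\beta=0$. Choose $m$ with $\xi_m\max_x\|r_x+V\bar q\|_\infty\le\kappa$, and then $C\ge0$ with $q_m\le\bar q+C-\kappa$. Suppose that $q_j\le\bar q+C$ for $m\le j<i$. Since ERM is at most the expectation, Lemma 6.3 applies to $f_j=q_j(x)-C$ and $c=r_x+V\bar q$. Both $f_m$ and $\mathbb E^{p_x}[c]$ are at most $\bar q(x)-\kappa$, so $q_i\le\bar q+C$. By induction, this holds for all $i\ge m$.

*Step 2: the upper limit.* By Step 1, $q^+:=\limsup_iq_i$ belongs to $\mathcal Q$. Take a real $q>q^+$, so that $q_j\le q$ for all large $j$. By (10), we may apply (9) to $f_j=-u_j(x)$ and $c=-e^{-\beta(r_x+Vq)}$. Letting $i\to\infty$ and then $m\to\infty$ gives $q^+\le B_\beta q$. Letting $q\downarrow q^+$ gives $q^+\le B_\beta q^+$. Theorem 4.1(a) yields $q^+\le q^\star_\beta$, which settles the entries with value $-\infty$.

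*Step 3: the other entries are bounded below.* Take $d,\mathcal F,M,b,y$ from (4) and (5). For $x\in\mathcal F$ and $f\in\mathbb R_+^{\mathcal F}$, let $c_{x,f}:=e^{-\beta r_x}(f^d+\mathbf 1_\bot)$ on the support of $p_x$, and zero elsewhere. If $u_j\le f$ on $\mathcal F$ for $m\le j<i$, then (9) and (10) give

$$
u_i(x)\le wu_m(x)+(1-w)(Mf+b)(x)+\xi_m\|c_{x,f}\|_\infty. \tag{11}
$$

Choose $\gamma<1$ with $My<\gamma y$. Next choose $m$ with $\xi_m\|c_{x,y}\|_\infty\le(1-\gamma)y(x)$ on $\mathcal F$. Finally, choose $C\ge1$ so large that $u_m\le\gamma Cy$ and $CMy+b\le\gamma Cy$. Since $\|c_{x,Cy}\|_\infty\le C\|c_{x,y}\|_\infty$, induction using (11) with $f=Cy$ shows that $u_i\le Cy$ on $\mathcal F$ for all $i\ge m$.

*Step 4: the lower limit.* Now $u^+:=\limsup_iu_i$ is finite on $\mathcal F$. Apply (11) with $f>u^+$, and let $i\to\infty$, then $m\to\infty$, then $f\downarrow u^+$. This gives $u^+\le Mu^++b$. Since $\rho(M)<1$, we obtain $u^+\le(I-M)^{-1}b=e^{-\beta q_\beta^\star}$. ∎

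For EVaR, the maximizing level $\beta_i$ changes over time and may tend to infinity. Algorithm 2 nevertheless finds an exactly optimal policy.

**Theorem 6.4.** *Under Assumption 6.1, there is an event of probability one on which, for every $\alpha\in(0,1)$ and every $\mu$, Algorithm 2 satisfies*

$$
J_i\to J^\star_\alpha\qquad\text{and}\qquad J_\alpha(d_i)=J^\star_\alpha\ \text{ for all sufficiently large }i.
$$

The next lemma shows that the grid grows slowly enough. Let $q_{i,\beta}$ denote the iterates of Algorithm 1 run from time zero and the zero table at the constant level $\beta$.

**Lemma 6.5.** *We have $\liminf_i q_{i,\sqrt{k(i)+1}}\ge q^\star_\infty$.*

*Proof.* Let $d$ be greedy for $q^\star_\infty$, and let $\mathcal F$ be the set where $q^\star_\infty$ is finite. On $\mathcal F$, define $\zeta_0=1$ and

$$
\zeta_{i+1}(x)=(1-\eta_i(x))\,\zeta_i(x)+\eta_i(x)\,\zeta_i^d(s_i').
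$$

Put $C:=\max_{\mathcal F}|q^\star_\infty|$. Because $r_x+Vq^\star_\infty\ge q^\star_\infty(x)$ on the support of $p_x$, induction using (10) gives

$$
e^{-\beta(q_{i,\beta}-q^\star_\infty)}\le1+e^{\beta C}\zeta_i\quad\text{on }\mathcal F,\text{ for all }i\text{ and }\beta. \tag{12}
$$

By (6), the matrix $(Pf)(x):=\mathbb E^{p_x}[f^d]$ on $\mathcal F$ has $\rho(P)<1$. So $y:=(I-P)^{-1}\mathbf 1\ge\mathbf 1$ satisfies $Py\le\gamma y$ for some $\gamma<1$.

Let $m$ start an epoch late enough that $\xi_m\|y\|_\infty\le(1-\gamma)/4$. If $\zeta_j\le Dy$ for all $j\ge m$, then (9) with $w\le1/2$ gives $\zeta_i\le\frac{3+\gamma}4Dy$ throughout all later epochs. Since $\zeta_i\le1$ always holds, $\zeta_i$ decays geometrically in $k(i)$. Every epoch is finite, so $e^{C\sqrt{k(i)+1}}\zeta_i\to0$. The lemma follows from (12). ∎

*Proof of Theorem 6.4.* Both updating and copying keep $q_i^\beta$ non-increasing in $\beta$. Each table at time $i$ arises from zero by updates at levels in $(0,\sqrt{k(i)+1}]$. Monotonicity of (8) therefore gives

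$$
q_{i,\sqrt{k(i)+1}}\ \le\ q_i^\beta\ \le\ q_{i,0}. \tag{13}
$$

By Step 1 above, the tables are uniformly bounded above. By Theorem 6.2, $q_i^\beta\to q^\star_\beta$ at each fixed grid level. Density of the levels and Theorem 4.1(b, d) then give $\liminf_iJ_i\ge J^\star_\alpha$.

Consider a subsequence along which $\beta_i\to\beta\in[0,\infty]$. If $\beta=0$, then $J_i\to-\infty$. Otherwise $q_i^{\beta_i}\to q^\star_\beta$. For finite $\beta$, this follows by squeezing between fixed grid levels and using continuity. For $\beta=\infty$, fixed levels give the upper bound, while (13) and Lemma 6.5 give the lower bound. So $J_i\to g^\star(\beta)-L/\beta\le J^\star_\alpha$ along the subsequence. It follows that $J_i\to J^\star_\alpha$.

If $J^\star_\alpha=-\infty$, every policy is optimal. Otherwise, let $d$ be a policy reported infinitely often, and choose a subsequence with $d_i=d$ and $\beta_i\to\beta$. By the previous paragraph, $\beta$ is a maximizer in Theorem 4.1(d) and $q_i^{\beta_i}\to q^\star_\beta$. Hence $d$ is greedy for $q^\star_\beta$ and is optimal. There are finitely many stationary deterministic policies, so eventually only optimal ones are reported. ∎

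## 7 Sample Complexity Bounds

We now assume a generative model, which returns independent transitions from any requested pair. Let $\mathfrak M(H,p_0)$ be the class of MDPs with $|r|\le1$, with $\mathbb E^{\pi,s}[\tau]\le H$ for all $\pi$ and $s$, and with all nonzero transition probabilities at least $p_0$. After rescaling its rewards, every transient MDP belongs to such a class. Call $\mu$ *admissible* if its nonzero entries are at least $p_0$. Point masses are admissible.

For $\epsilon\in(0,H]$, define

$$
\Lambda:=H(2+3/L),\qquad N:=\lceil20(1+L)\Lambda/\epsilon\rceil,\qquad\theta:=1/N,\qquad\Delta:=\theta\Lambda .
$$

Then $N\ge40$ and $N=O((L+1/L)H/\epsilon)$. Hats denote quantities of the empirical MDP.

> **Algorithm 3: plug-in EVaR.** Form the empirical MDP from $n$ samples of each pair. Choose $\hat\beta$ maximizing $\hat g^\star(\beta)-L/\beta$ over
> $$\mathcal G:=\{1/(j\Delta):1\le j\le2N\},$$
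> and return a policy $\hat d$ greedy for $\hat q^\star_{\hat\beta}$. If the empirical MDP is not transient, return any policy.

**Theorem 7.1.** *There is an absolute constant $C$ such that the following holds on $\mathfrak M(H,p_0)$ for all $\alpha,\delta\in(0,1)$ and $\epsilon\in(0,H]$. If*

$$
n\ge CN^2\Big(H+\frac1{p_0}\Big)\log\frac{SAHN}{p_0\delta},
$$

*then, with probability at least $1-\delta$, Algorithm 3 satisfies $J_\alpha(\hat d)\ge J^\star_\alpha-\epsilon$ for all admissible $\mu$ simultaneously.*

For fixed $\alpha$ and $p_0\le1/H$, the total number of samples is $\widetilde O(SAH^2/(p_0\epsilon^2))$. To state the converse, call a learner *$(\epsilon,\delta)$-correct* if it samples adaptively, stops almost surely, and returns for each state $s$ a stationary deterministic policy $d_s$ that is $\epsilon$-optimal from $s$ with probability at least $1-\delta$.

**Theorem 7.2.** *Let $p_0\le\min\{1/H,10^{-3}\}$ and $\ell:=\lceil\log(1/p_0)\rceil$. Suppose that $H\ge4\ell$, $S\ge2\ell$, $A\ge2$, $\alpha\le1/2$, $\delta\le1/8$, and $\epsilon\le H/(400\ell^2)$. Every learner that is $(\epsilon,\delta)$-correct on $\mathfrak M(H,p_0)$ needs, on some instance, an expected number of samples of at least*

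$$
c\,\frac{SAH^2}{p_0\,\epsilon^2\,\ell^4}\log\frac1\delta,
$$

*where $c>0$ is an absolute constant.*

### 7.1 Upper Bound

The first lemma compares true and empirical ERM at slightly different risk levels. Its error does not depend on the range of the random variable.

**Lemma 7.3.** *Let $p$ have $K$ nonzero entries, each at least $p_0$. Fix a real function $Y$ on its support, $\beta,\iota>0$, $\theta\in(0,1/2]$, and $H\ge1$. Let $\hat p$ be the empirical distribution of $n\ge1728\,\iota\,(H+1/p_0)/\theta^2$ samples. With probability at least $1-2(K+1)e^{-\iota}$, we have $\hat p\ge p/2$ and*

$$
\operatorname{ERM}^{\hat p}_{(1+\theta)\beta}[Y]-\frac\theta{\beta H}\ \le\ \operatorname{ERM}^p_\beta[Y]\ \le\ \operatorname{ERM}^{\hat p}_{(1-\theta)\beta}[Y]+\frac\theta{\beta H}.
$$

*Proof.* Translate $Y$ so that $\operatorname{ERM}^p_\beta[Y]=0$. Put $Z:=e^{-\beta Y}$ and $W:=Z-1$, so $\mathbb E^pW=0$. Let $\psi:=\min\{W^2,|W|\}$ and $\Psi:=\mathbb E^p\psi$.

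By Fact A.2, with the stated probability, $|\hat p-p|\le\theta p/24$ and the empirical mean of $W\mathbf 1\{|W|\le1\}$ deviates from its expectation by at most

$$
\sqrt{\frac{2\Psi\iota}n}+\frac{4\iota}{3n}\le\frac{\theta\Psi}{24}+\frac{14\iota}{\theta n}.
$$

The entrywise bound controls the deviation of $W\mathbf 1\{|W|>1\}$ by $\theta\Psi/24$. Hence

$$
|\mathbb E^{\hat p}W|\le\theta\Psi/12+\theta/(2H). \tag{14}
$$

For $\gamma=1\pm\theta$, Taylor's formula gives

$$
Z^\gamma=1+\gamma W+\gamma(\gamma-1)F(Z),\qquad F(z):=\int_1^z(z-t)\,t^{\gamma-2}\,dt .
$$

On $(0,2]$ we have $t^{\gamma-2}\ge1/3$, so $F(z)\ge(z-1)^2/6$ there. Convexity then gives $F(z)\ge(z-1)/6$ for $z\ge2$. Thus $F(Z)\ge\psi/6$ and $\mathbb E^{\hat p}F(Z)\ge\Psi/12$. This cancels the first term in (14):

$$
\mathbb E^{\hat p}Z^{1+\theta}\ge1-\frac{(1+\theta)\theta}{2H},\qquad
\mathbb E^{\hat p}Z^{1-\theta}\le1+\frac{(1-\theta)\theta}{2H}.
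$$

Take logarithms, using $\log(1-t)\ge-2t$ on $[0,1/2]$ and $\log(1+t)\le t$. ∎

The second lemma accumulates one-step errors, again by changing the risk level.

**Lemma 7.4.** *Suppose that $\mathbb E^{\pi,s}[\tau]\le H'$ for all $\pi,s$.*

*(a) $\mathbb E^{\pi,s}e^{\tau/(2H')}\le2$ for all $\pi,s$.*

*(b) Let $\sigma>0$ and $v(\bot)=0$. At every $s\in\mathcal S$ reachable from $\mu$ under $d$, suppose that $v(s)$ is real and $\operatorname{ERM}^{p_x}_\beta[r_x+v]\ge v(s)-\sigma$ for $x=(s,d(s))$. Then*

$$
\liminf_tg_t(d,\beta')\ge\operatorname{ERM}^\mu_\beta[v]-2H'\sigma
\qquad\text{whenever }1/\beta'\ge1/\beta+2H'\sigma .
$$

*Proof.* Part (a) is Khasminskii's argument. We have $\tau^j\le j!\sum_{0\le t_1\le\dots\le t_j}\mathbf 1\{t_j<\tau\}$. Successive conditioning gives $\mathbb E\tau^j\le j!\,(H')^j$, and we sum the exponential series.

For (b), put $X_t:=R_t+\sigma(t\wedge\tau)+v(s_t)$. The hypothesis makes $e^{-\beta X_t}$ a supermartingale, so $\operatorname{ERM}_\beta[X_t]\ge\operatorname{ERM}^\mu_\beta[v]$. By (2),

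$$
g_t(d,\beta')\ge\operatorname{ERM}^\mu_\beta[v]+\operatorname{ERM}_{1/(2H'\sigma)}[-\sigma(t\wedge\tau)-v(s_t)].
$$

By dominated convergence, the last term tends to $-2H'\sigma\log\mathbb Ee^{\tau/(2H')}\ge-2H'\sigma$. ∎

*Proof of Theorem 7.1.* *Step 1: the concentration event.* Define

$$
T(s):=2H\log\sup_\pi\mathbb E^{\pi,s}e^{\tau/(2H)},\qquad
D:=3H(1+L)+S\big(1+2\Lambda\log(2/p_0)\big).
$$

By Lemma 7.4(a), $0\le T\le3H/2$. Let $\mathcal C$ be a set of at most $2DH/\Delta+2$ numbers that approximates every point of $[-D,D]$ to within $\Delta/(2H)$.

For $x\in\mathcal X$ and $c\in\mathbb R$, modify the empirical MDP so that $x$ moves to $\bot$ with reward $c$. If the modified MDP is transient, let $\hat q^{x,c}_\beta$ be its optimal table. This construction does not use the samples from $x$.

Apply Lemma 7.3 to every $p_x$ with the following choices:

1. $Y=-T$ at level $1/(2H)$.
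2. $Y=r_x+Vq^\star_\beta$ at level $\beta$, for $\beta\in\mathcal G$.
3. $Y=r_x+V\hat q^{x,c}_\beta$ at level $\beta/(1+\theta)$, for $\beta\in\mathcal G$ and $c\in\mathcal C$, conditionally on the samples from the other pairs.

Omit any $Y$ that is undefined or is not real on the support of $p_x$. Because $1+L\le N$, $\Lambda\le NH$, and $H/\Delta\le N$, the number of applications is polynomial in $S,A,H,N,1/p_0$. For large $C$, all the conclusions hold together with probability at least $1-\delta$. This event does not depend on $\mu$, and on it each $\hat p_x$ has the same support as $p_x$.

*Step 2: the empirical MDP is transient.* The definition of $T$ gives $\operatorname{ERM}^{p_x}_{1/(2H)}[-T]\ge1-T(s)$ for $x=(s,a)$. Choice 1 and Jensen's inequality give

$$
\mathbb E^{\hat p_x}T\le T(s)-1+2\theta\le T(s)-1/2.
$$

So every expected termination time in the empirical MDP is at most $3H$.

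*Step 3: the empirical optimum is large.* Since $|R_t|\le\tau$, we have $g^\star\le H$. Lemma 7.4(a) gives $J^\star_\alpha\ge-2H(1+L)$. A maximizer $\beta^\star\in(0,\infty]$ in Theorem 4.1(d) therefore satisfies $1/\beta^\star\le\Lambda$.

Choose $\beta_1\in\mathcal G$ with $1/\beta^\star\le1/\beta_1\le\min\{1/\beta^\star+\Delta,\Lambda\}$. Let $v:=Vq^\star_{\beta_1}$, and let $d$ be greedy for $q^\star_{\beta_1}$. Since $g^\star(\beta_1)\ge g^\star(\beta^\star)>-\infty$, the function $v$ is real at every state reachable under $d$.

By choice 2, Lemma 7.4(b) applies in the empirical MDP at level $(1-\theta)\beta_1$, with $\sigma=\Delta/H$ and $H'=3H$. Define $\beta_2\in\mathcal G$ by $1/\beta_2=1/\beta_1+8\Delta$. Because $1/((1-\theta)\beta_1)\le1/\beta_1+2\Delta$, we obtain $\hat g^\star(\beta_2)\ge g^\star(\beta^\star)-6\Delta$. Therefore

$$
\hat J:=\hat g^\star(\hat\beta)-L/\hat\beta\ \ge\ J^\star_\alpha-6\Delta-9L\Delta. \tag{15}
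$$

*Step 4: the relevant values lie in $[-D,D]$.* Write $\hat q:=\hat q^\star_{\hat\beta}$ and $\hat v:=V\hat q$. Step 2 gives $\hat v\le3H$, and (15) gives $\operatorname{ERM}^\mu_{\hat\beta}[\hat v]\ge-3H(1+L)$. A state reachable under $\hat d$ is reached by an initial draw and at most $S-1$ transitions. By (1) and the empirical Bellman equation, each of these lowers the value by at most $1+2\Lambda\log(2/p_0)$. Hence $|\hat v(s)|\le D$ at every such state.

*Step 5: leaving one pair out.* Fix such a state $s$, and put $x=(s,\hat d(s))$ and $c_0:=\hat q(x)=\hat v(s)$. We drop the subscript $\hat\beta$. The table $\hat q$ is a fixed point of the operator modified with $c_0$, so $\hat q\le\hat q^{x,c_0}$ by Theorem 4.1(a). It follows that $(\hat B\hat q^{x,c_0})(x)\ge c_0$, and hence $\hat B\hat q^{x,c_0}\ge\hat q^{x,c_0}$. A second use of Theorem 4.1(a) gives $\hat q^{x,c_0}=\hat q$.

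Induction on value iteration shows that $\hat q^{x,c}\le\hat q^{x,c'}+|c-c'|$ for all $c,c'$. Thus, for some $c\in\mathcal C$, the function $V\hat q^{x,c}$ is within $\Delta/(2H)$ of $\hat v$ on the support of $p_x$. Choice 3 yields

$$
\operatorname{ERM}^{p_x}_{\hat\beta/(1+\theta)}[r_x+\hat v]\ \ge\ \hat v(s)-\frac{\theta(1+\theta)}{\hat\beta H}-\frac\Delta H\ \ge\ \hat v(s)-\frac{4\Delta}H .
$$

Apply Lemma 7.4(b) in the true MDP with $\sigma=4\Delta/H$ and $1/\beta'=1/\hat\beta+10\Delta$. This is allowed because $\theta/\hat\beta\le2\Delta$. With (15), we conclude that

$$
J_\alpha(\hat d)\ \ge\ \hat J-8\Delta-10L\Delta\ \ge\ J^\star_\alpha-19(1+L)\Delta\ \ge\ J^\star_\alpha-\epsilon. \qquad∎
$$

### 7.2 Lower Bound

The hard instances hide one slightly safer action among many actions that carry a rare, large penalty.

*Proof of Theorem 7.2.* Arrange $\ell$ states in a chain ending at $\bot$. Under every action, each of them pays $-1$ and advances with probability $\nu:=2\ell/H\in[p_0,1/2]$, and otherwise stays put. Each pair $x$ at the other $S-\ell$ states pays $0$, enters the first state of the chain with probability $t_x$, and otherwise terminates.

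Let $\chi:=400\ell^2\epsilon/H\le1$ and $p_1:=(1+\chi)p_0$. In the null instance, every $t_x$ equals $p_1$. In instance $x$, only $t_x$ is lowered to $p_0$. All these instances belong to $\mathfrak M(H,p_0)$.

The chain's total penalty has moment generating function $G=G_1^\ell$, where

$$
G_1(\beta)=\frac{\nu e^\beta}{1-(1-\nu)e^\beta}\quad\text{for }\beta<\beta_c:=-\log(1-\nu)\le2\nu,
$$

and it is infinite for $\beta\ge\beta_c$. Apply Theorem 4.1(d) to the MDP restricted to one policy. Starting with the pair $x$ then has EVaR equal to $-\Phi(t_x)$, where

$$
\Phi(t):=\min_{0<\beta<\beta_c}\beta^{-1}\big(L+\log(1+t(G(\beta)-1))\big).
$$

The minimum exists because the objective diverges at both endpoints.

Let $\beta$ be the minimizer for $t=p_1$. The first-order condition and $G'/G\le\ell G_1/\nu$ give

$$
\tfrac12\le L\le\beta p_1G'\le2\ell\,G_1\,p_1G.
$$

If $p_1G\le1$, then $G_1\le p_0^{-1/\ell}<3$. So $p_1G\ge1/(12\ell)$ in either case. Since $48\ell p_0\le1$, the number $y:=p_1(G-1)$ is at least $1/(24\ell)$. Using the same $\beta$ to bound $\Phi(p_0)$, we get

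$$
\Phi(p_1)-\Phi(p_0)\ge\frac1\beta\log\frac{1+y}{1+y/(1+\chi)}
\ge\frac1\beta\cdot\frac\chi{1+\chi}\cdot\frac y{1+y}
\ge\frac H{4\ell}\cdot\frac\chi2\cdot\frac1{25\ell}=2\epsilon .
$$

Thus, in instance $x=(s,a)$, the event $\{d_s(s)\ne a\}$ has probability at most $\delta$. In the null instance, it has probability at least $1/2$ for at least $(S-\ell)(A-1)\ge SA/4$ pairs. The KL divergence of $\operatorname{Bernoulli}(p_1)$ from $\operatorname{Bernoulli}(p_0)$ is at most $2\chi^2p_0$. By Fact A.3, each of those pairs is sampled at least $\log(1/(4\delta))/(4\chi^2p_0)$ times in expectation in the null instance. Summing over the pairs proves the theorem. ∎

**Remark 7.5.** Without a bound $p_0$, no learner is $(\epsilon,\delta)$-correct for $\epsilon,\delta<1/2$ and $\alpha\le1/2$, even when $S=A=2$ and $H=3$. Take a one-state chain with $\nu=1/2$. Entering it with probability $t$ has EVaR $0$ if $t=0$, and at most $-L/\log2\le-1$ if $t>0$. Let a second action terminate with reward $-1/2$. At $t=0$, a correct learner selects the first action within some fixed number of samples with probability greater than $\delta$. It then does the same for small $t>0$, where that action is wrong. In particular, the finite time in Theorem 6.4 cannot be certified from samples alone.

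## 8 Conclusion and Limitations

We showed that total-reward ERM Q-learning converges without assumptions on its iterates once the gradient step is replaced by an entropic average. The same update on a growing grid learns exactly optimal EVaR policies. We also determined the sample complexity of EVaR, for fixed $\alpha$ and up to logarithmic factors, in the regime of Theorem 7.2.

The results are tabular, and we report no experiments. The Q-learning guarantees are asymptotic, and the memory of Algorithm 2 grows with the number of epochs. The finite-sample guarantee concerns a model-based method that solves its empirical ERM problems exactly. We leave open whether a model-free method attains the same rate, whether the upper bound is tight when $p_0\gg1/H$, and what the optimal dependence on $\alpha$ is.

## Appendix A: Standard Results

**Fact A.1** (Robbins and Siegmund [18]). Let $X_i,U_i,W_i$ be nonnegative and adapted to a filtration $(\mathcal H_i)$. Suppose that $\mathbb E[X_{i+1}\mid\mathcal H_i]\le X_i-U_i+W_i$ and $\sum_iW_i<\infty$ almost surely. Then, almost surely, $X_i$ converges to a finite limit and $\sum_iU_i<\infty$.

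**Fact A.2** (Bernstein and Chernoff inequalities). Consider $n$ i.i.d. variables in $[-1,1]$ with variance at most $\Psi$. With probability at least $1-2e^{-\iota}$, their average is within $\sqrt{2\Psi\iota/n}+4\iota/(3n)$ of its mean. The average $\hat p$ of $n$ independent $\operatorname{Bernoulli}(p)$ variables satisfies $\mathbb P[|\hat p-p|>\xi p]\le2e^{-np\xi^2/3}$ for $\xi\in(0,1]$.

**Fact A.3** ([19, Lemma 1]). Consider two instances that differ only at a pair $x$, where they have mutually absolutely continuous distributions $p_x$ and $p_x'$. Let a learner stop almost surely in both, after $n_x$ samples from $x$. For every event $E$ determined when it stops,

$$
\mathbb E[n_x]\,\operatorname{KL}(p_x\,\|\,p_x')\ge\operatorname{kl}(\mathbb P[E],\mathbb P'[E]),
$$

where $\operatorname{kl}$ is the binary relative entropy. The right side is at least $\frac12\log\frac1{4\delta}$ when $\mathbb P[E]\ge1/2$ and $\mathbb P'[E]\le\delta\le1/2$.
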